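# Recovering the Parent Tensor in Multi-order Tensor Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-order tensor factor model, several tensor time series (threads) of different orders may be driven by reshapings of one latent tensor, which we call their parent. We ask whether the parent can be recovered when its order, its dimensions and the reshapings are all unknown. With three or more threads it can, from cross-thread covariances alone, and its order may exceed that of every thread. A closed-form statistic estimates its squared dimensions with error $O_P(1/T)$ from $T$ time points. Two threads do not always suffice, since parents of orders two and three can generate the same law. We also characterize when a parent exists. For $q\ge2$, if every $q$ threads have a parent then all of them do, unless the number of global factors is divisible by $2^{2^{q+1}}$. This exception comes from the quaternions and is exact.

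*Keywords and phrases:* Channel; global factors; identification; tensor order; tensor reshape.

*MSC subject classification:* 62H25, 62M10, 15A69.

## 1 Introduction

Factor models for matrix and tensor time series summarize a large array by a small core with the same modes (Wang et al., 2019; Chen et al., 2022). When several series are observed together, multilevel models add a core that is common to all of them. This has been developed for vectors by Choi et al. (2018) and Andreou et al. (2019), and for matrices by Zhang et al. (2025). Recently, Liu et al. (2026) estimated the common matrix itself by aligning rows with rows and columns with columns across groups.

When the series have different orders, no such correspondence is given. Cen (2025) introduced the multi-order tensor factor model for this situation. In its leading example, Equation (5.1) there, the $m$th thread is an order-$K_m$ tensor
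$$
\mathcal X_t^{(m)}=\operatorname{map}(\mathcal G_t,V_m)\times_{k=1}^{K_m}A_{m,k}+\text{local component}+\text{noise}. \tag{1.1}
$$
The *channel* $V_m$ partitions the modes of a latent tensor $\mathcal G_t$ into $K_m$ blocks, and $\operatorname{map}$ merges each block into one mode. In that paper the channels are specified in advance, $\mathcal G_t$ has the order of the highest thread, and only thread-specific factors are estimated.

We call $\mathcal G_t$ the *parent*, and ask: **do the threads determine whether they have a parent, what its order is, and which of its modes each of them merges?** The difficulty is that $A_{m,k}$ is arbitrary. It mixes the merged modes by an unknown linear map, so a single thread retains no trace of them. In particular, the test of Cen and Lam (2025) does not apply, as it concerns modes that are visible in the data. Neither does the selection of a Kronecker configuration in known coordinates (Cai et al., 2022).

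The closest mathematical results come from quantum information. Tensor modes are described by commuting matrix algebras in Zanardi (2001), and Weiner (2010) and Gross et al. (2012) measure the overlap of two algebras by the trace of a product of projections. We use both ideas. Ding et al. (2016) characterize, through entropies, the unitary maps between two complex tensor spaces that merely regroup subsystems, and they obtain the subsystem dimensions. Our maps are real and not orthogonal, there are arbitrarily many of them, and they must first be identified from noisy series.

Our contributions are as follows; see also Table 1. First, we show that three threads always identify the parent, whereas two threads may fail to. Secondly, we estimate the order, dimensions and channels in closed form, and then the parent itself. Under (1.1), this provides the joint estimator across heterogeneous threads that Remark 7 of Cen (2025) leaves open. Finally, we give a necessary and sufficient condition for a parent to exist, and determine exactly how many threads must be examined at a time to verify it.

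**Table 1.** Models with a common global factor.

| Work | Thread orders | Order of the common factor | Correspondence of modes |
|---|---|---|---|
| Choi et al. (2018); Andreou et al. (2019) | 1 | 1 | Not needed |
| Zhang et al. (2025); Liu et al. (2026) | 2 | 2 | Given |
| Cen (2025), Equation (5.1) | Heterogeneous | $\max_m K_m$ | Given |
| This paper | Heterogeneous | Unknown, up to $\prod_m K_m$ | Estimated |

Section 2 treats identification and defines the estimators, whose properties are given in Section 3. Section 4 discusses two threads and existence. Section 5 works out an example, and Section 6 concludes. All proofs are in the appendix.

We write $[n]=\{1,\dots,n\}$, $\mathbb M_r$ for the real $r\times r$ matrices, and $\mathbb H$ for the quaternions. Vectorization is lexicographic, so $\operatorname{vec}(\mathcal G\times_jD_j)=(\otimes_jD_j)\operatorname{vec}(\mathcal G)$. For invertible $N$, let $\operatorname{Ad}_N(Z)=NZN^{-1}$. We use $\operatorname{tr}$ for the trace of a matrix and $\operatorname{Tr}$ for that of a linear map on $\mathbb M_r$. The $j$th *mode algebra* of a tensor space consists of the matrices $I\otimes Y\otimes I$ that act on mode $j$ only.

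## 2 Parent Tensors

### 2.1 Model setup

Let $x_t^{(m)}=\operatorname{vec}(\mathcal X_t^{(m)})$ for $t\in[T]$ and $m\in[M]$, where $M\ge2$. Each $A_{m,k}$ is $p_{m,k}\times r_{m,k}$. Put $p_m=\prod_kp_{m,k}$ and $A_m=\otimes_kA_{m,k}$. We start from the premise that the threads share a vector $g_t$ of $r\ge2$ global factors:
$$
x_t^{(m)}=A_mL_m\,g_t+u_t^{(m)}. \tag{2.1}
$$
Here $\prod_kr_{m,k}=r$ and $L_m\in\mathbb M_r$ is invertible. The term $u_t^{(m)}$ collects the local component, the noise, and any thread-specific perturbation of the global factors.

**Assumption 1 (Identification).**

(a) Each $A_{m,k}$ has full column rank, and $g_t$ has a positive definite covariance $\Gamma$ that does not depend on $t$.

(b) For each $t$, the vectors $g_t,u_t^{(1)},\dots,u_t^{(M)}$ have mean zero and finite variance, and are mutually uncorrelated.

Every representation below is understood to satisfy Assumption 1. Hence, for $m\neq n$,
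$$
C_{mn}:=\mathbb E\big(x_t^{(m)}x_t^{(n)\top}\big)=A_mL_m\Gamma L_n^\top A_n^\top .
$$
No structure is imposed on $\Gamma$ or on the covariance of $u_t^{(m)}$.

We call (2.1) a *parent representation* if $g_t=\operatorname{vec}(\mathcal G_t)$ for a $d_1\times\dots\times d_J$ tensor $\mathcal G_t$, and each $L_m$ is the permutation matrix $\Pi_m$ defined by
$$
\operatorname{vec}\{\operatorname{map}(\mathcal G,V_m)\}=\Pi_m\operatorname{vec}(\mathcal G),\qquad V_m=(v_{m,1},\dots,v_{m,K_m}).
$$
The modes in a block $v_{m,k}\subseteq[J]$ are merged in increasing order. An empty block gives $r_{m,k}=1$.

The *address* of mode $j$ is the tuple $\kappa(j)=(k_1,\dots,k_M)$ such that $j\in v_{m,k_m}$ for all $m$. Modes of dimension one can be dropped. Modes with the same address can be merged, after permuting the columns of the loadings. We therefore take all $d_j\ge2$ and all addresses distinct and in lexicographic order.

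The order, dimensions and channels are then recorded by one table, the *shape*:
$$
d_\kappa=\begin{cases}d_j&\text{if }\kappa=\kappa(j),\\ 1&\text{if no mode has address }\kappa,\end{cases}\qquad \kappa\in[K_1]\times\dots\times[K_M].
$$
Two parent representations, the second marked by tildes, are *equivalent* if they have the same shape and there are invertible $D_j\in\mathbb M_{d_j}$ such that
$$
\widetilde A_{m,k}\propto A_{m,k}\big(\otimes_{j\in v_{m,k}}D_j\big),\qquad \Gamma\propto(\otimes_jD_j)\,\widetilde\Gamma\,(\otimes_jD_j)^\top .
$$
This is the usual change of basis within each mode of a Tucker core, which no data can remove.

**Theorem 1 (Identification).** *Consider two parent representations with the same $C_{mn}$ for all $m\ne n$. They are equivalent if either*

*(a) $M\ge3$; or*

*(b) $M=2$ and they give the same covariance to the global component $A_1\Pi_1g_t$.*

Condition (b) holds whenever the global components are themselves identified, as in Theorem 1 of Cen (2025). Section 4.1 shows that it cannot simply be dropped.

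**Remark 1 (Hidden modes).** Every table of positive integers with product $r$ is a shape. The identified order can therefore be as large as $\prod_mK_m$, and $M$ matrix threads can reveal a parent of order $2^M$. The loadings also become better identified. Within one thread, $A_{m,k}$ is determined at best up to an arbitrary invertible matrix. Theorem 1 reduces this matrix to a Kronecker product, even for a vector thread.

**Remark 2 (The rank condition).** Without Assumption 1(a) the question would be empty. Any collection of cores could be placed on the diagonal of one large tensor, and rank-deficient loadings could select the blocks.

### 2.2 Estimation of the order, dimensions and channels

Let $\mathfrak M_{m,k}\subseteq\mathbb M_r$ be the $k$th mode algebra of $\otimes_h\mathbb R^{r_{m,h}}$. The orthogonal projection onto it is the normalized partial trace
$$
\mathsf E_{m,k}(\otimes_hY_h)=\Big(\prod_{h\ne k}\frac{\operatorname{tr}Y_h}{r_{m,h}}\Big)\,I\otimes Y_k\otimes I .
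$$
This formula shows that $\mathsf E_{m,k}$ commutes with $\operatorname{Ad}_R$ for every invertible $R=\otimes_hR_h$. It is thus unaffected by the indeterminacy of the loadings. For $\kappa=(k_1,\dots,k_M)$, define
$$
\begin{aligned}
\mathfrak A_{m,k}&=L_m^{-1}\mathfrak M_{m,k}L_m,&\qquad \mathsf P_{m,k}&=\operatorname{Ad}_{L_m}^{-1}\,\mathsf E_{m,k}\operatorname{Ad}_{L_m},\\
\mathfrak C_\kappa&=\textstyle\bigcap_m\mathfrak A_{m,k_m},& \mathsf P_\kappa&=\mathsf P_{1,k_1}\cdots\mathsf P_{M,k_M}.
\end{aligned}\tag{2.2}
$$
The *cell* $\mathfrak C_\kappa$ consists of the transformations of $g_t$ that every thread $m$ sees as acting on its mode $k_m$ alone.

In a parent representation, $\mathsf P_{m,k}$ acts on $\otimes_jY_j$ by replacing $Y_j$ with $(\operatorname{tr}Y_j/d_j)I$ for each $j\notin v_{m,k}$. These maps commute, so $\mathsf P_\kappa$ projects onto $\mathfrak C_\kappa$. The cell is the $j$th mode algebra of the parent if $\kappa=\kappa(j)$, and is $\mathbb RI$ if no mode has address $\kappa$. Therefore
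$$
\operatorname{Tr}(\mathsf P_\kappa)=\dim\mathfrak C_\kappa=d_\kappa^2. \tag{2.3}
$$

To estimate this trace, we take the $r_{m,k}$ as known; see Section 4.1 of Cen (2025) for their estimation. Let $\widehat C_{mn}=T^{-1}\sum_tx_t^{(m)}x_t^{(n)\top}$, and let $\widehat C_{mn}^{(k)}$ be its rearrangement with rows indexed by mode $k$ of thread $m$. Following Cen (2025), let $\widehat A_{m,k}$ be $\sqrt{p_{m,k}}$ times the $r_{m,k}$ leading eigenvectors of $\sum_{n\ne m}\widehat C_{mn}^{(k)}\widehat C_{mn}^{(k)\top}$. Put $\widehat A_m=\otimes_k\widehat A_{m,k}$ and
$$
y_t^{(m)}=\frac1{p_m}\widehat A_m^\top x_t^{(m)},\qquad S_{mn}=\frac1T\sum_{t=1}^Ty_t^{(m)}y_t^{(n)\top}.
$$
Set $\widehat W_1=I$ and, for $m\ge2$,
$$
\widehat W_m=S_{mn}S_{1n}^{-1}.
$$
If $M\ge3$, we use any fixed $n\notin\{1,m\}$, so that a third thread serves as an instrument. If $M=2$, we use $n=1$. This is a least squares regression between estimated cores, as in Liu et al. (2026).

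Define $\widehat{\mathsf P}_{m,k}$ and $\widehat{\mathsf P}_\kappa$ by (2.2) with $\widehat W_m$ in place of $L_m$, and let
$$
\widehat\tau_\kappa=\operatorname{Tr}(\widehat{\mathsf P}_\kappa).
$$
Our estimator $\widehat d_\kappa$ is the positive integer whose square is nearest to $\widehat\tau_\kappa$. The entries larger than one give the modes of the parent, and their positions give the channels. This requires neither a tuning parameter nor a search over shapes.

### 2.3 Estimation of the parent and its loadings

Write $\widehat{\mathsf P}_j=\widehat{\mathsf P}_{\kappa(j)}$, using the estimated shape. We construct a basis from random elements of the cells, a standard device for decomposing matrix algebras (e.g. Murota et al., 2010). All matrices $Z$ and $Z_{j,i}$ below are $r\times r$ with independent standard normal entries, drawn independently of the data.

1. Draw $Z$ until $\sum_j\widehat{\mathsf P}_j(Z)$ has a real eigenvalue. Let $\widehat w$ be a unit eigenvector for the largest real eigenvalue.
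2. Draw $Z_{j,i}$ for $j\in[J]$ and $i\in[d_j]$. Let $\widehat H$ be the matrix whose column $(i_1,\dots,i_J)$ is $\widehat{\mathsf P}_1(Z_{1,i_1})\cdots\widehat{\mathsf P}_J(Z_{J,i_J})\,\widehat w$.

The loading of thread $m$ on the parent, $F_m=A_m\Pi_m$, and the parent itself are estimated by
$$
\widehat F_m=\widehat A_m\widehat W_m\widehat H,\qquad \operatorname{vec}(\widehat{\mathcal G}_t)=\widehat H^{-1}y_t^{(1)} .
$$

## 3 Assumptions and Theoretical Results

### 3.1 Main assumptions

We let $T\to\infty$. The dimensions $p_{m,k}$ may be fixed or grow at any rate, and $c$ denotes a constant.

**Assumption 2 (Loading matrices).** The quantities $M$, $K_m$, $r_{m,k}$, $L_m$ and $\Gamma$ are fixed. The singular values of $p_{m,k}^{-1/2}A_{m,k}$ lie in $[1/c,c]$.

**Assumption 3 (Moments).**

(a) Each entry of $u_t^{(m)}$ has variance at most $c$.

(b) Each entry of $T^{-1}\sum_tg_tg_t^\top$, and of $\widehat C_{mn}$ for $m\ne n$, has variance at most $c/T$.

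(c) Let $\epsilon^2=\max_t\mathbb E\|p_1^{-1}A_1^\top u_t^{(1)}\|^2$. If $M=2$, then $\epsilon\to0$.

Assumption 2 makes the global factors pervasive. Assumption 3(b) plays the role of Assumption 5(b) in Cen (2025). Under (1.1), with the orthogonal loadings and weakly dependent noise of that paper, $\epsilon^2=O(1/p_1)$. For $M\ge3$ we need neither orthogonality nor weak cross-sectional dependence. Put
$$
\delta=\begin{cases}T^{-1/2}&\text{if }M\ge3,\\ T^{-1/2}+\epsilon&\text{if }M=2.\end{cases}
$$

### 3.2 Theoretical results

**Theorem 2 (Consistency of the shape estimator).** *Let a parent representation satisfy Assumptions 1–3. Then, for every $\kappa$,*
$$
\widehat\tau_\kappa-d_\kappa^2=O_P(\delta^2).
$$
*In particular, the order, dimensions and channels are all estimated correctly with probability tending to one.*

For $M\ge3$ the error itself, and not only its square, is $O_P(1/T)$. The inputs $\widehat W_m$ have errors $O_P(T^{-1/2})$, but the trace has zero derivative at every parent representation.

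**Theorem 3 (Consistency of the parent and loading estimators).** *Under the assumptions of Theorem 2, there is a random $D=\otimes_jD_j$ with $\|D\|+\|D^{-1}\|=O_P(1)$ such that, for every $m$ and $t$,*
$$
\frac1{p_m}\big\|\widehat F_m-F_mD\big\|_F^2=O_P(\delta^2),\qquad
\big\|\widehat{\mathcal G}_t-\mathcal G_t\times_{j=1}^JD_j^{-1}\big\|_F^2=O_P\Big(\frac1T+\epsilon^2\Big).
$$

The same $D$ serves all threads, and it respects modes that no single thread displays. The rotations in Theorem 4 of Cen (2025), by comparison, differ from thread to thread.

## 4 Further Discussion

### 4.1 The case of two threads

The use of a third block of variables for identification goes back to Anderson and Rubin (1956). For tensors one might hope to do without it, since $A_1$ and $A_2$ are Kronecker products and $\Gamma$ must be symmetric and positive definite. These constraints often suffice, but not always.

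**Theorem 4 (Two threads).** *Let $M=2$.*

*(a) There is a Gaussian law for two $8\times2$ threads that has both a parent representation with dimensions $8\times2$ and one with dimensions $4\times2\times2$.*

*(b) Fix the shape and loadings of a parent representation. Suppose that $r^2\ge4r_*\sum_{m,k}r_{m,k}^2$, where $r_*=\max_{m,k}r_{m,k}$. For Lebesgue-almost every $\Gamma$, all parent representations with the same $C_{12}$ are equivalent to it.*

*(c) Consider parent representations in which $g_t$ is weakly stationary and Assumption 1(b) also holds at lags $\pm1$. Put $\Gamma_h=\mathbb E(g_{t+h}g_t^\top)$. If only scalar matrices commute with both $\Gamma_1\Gamma^{-1}$ and $\Gamma_{-1}\Gamma^{-1}$, then the cross-thread covariances at lags $0,\pm1$ determine the representation up to equivalence.*

The two series in (a) can serve as the correlated global cores of threads of any size, so the failure persists in high dimensions. Part (b) covers, for example, two $3\times3\times3$ cores or two $16\times16$ cores.

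The condition in (c) holds for almost every $(\Gamma,\Gamma_1)$. Indeed, it says that a matrix with rational entries in $(\Gamma,\Gamma_1)$ has maximal rank, and it holds when $\Gamma=I$ and $\Gamma_1$ is half the nilpotent shift.

### 4.2 When a parent exists

We return to (2.1) with general $L_m$. We say that the threads *have a parent* if there are a shape and real invertible matrices $H$ and $R_{m,k}$ such that
$$
L_mH=(\otimes_kR_{m,k})\,\Pi_m\quad\text{for all }m. \tag{4.1}
$$
Then $H^{-1}g_t$ and $A_{m,k}R_{m,k}$ form a parent representation. For $M\ge3$, Lemma 3 shows conversely that (4.1) holds whenever some parent representation has the same cross-thread covariances. If (4.1) holds with complex $H$ and $R_{m,k}$, we speak of a *complex parent*.

Let $s_\kappa$ be the signature of the quadratic form $Z\mapsto\operatorname{tr}(Z^2)$ on $\mathfrak C_\kappa$, that is, its number of positive eigenvalues minus its number of negative ones.

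**Theorem 5 (Existence).**

*(a) We always have $\prod_\kappa\dim\mathfrak C_\kappa\le r^2$. Equality holds if and only if a complex parent exists.*

*(b) In the case of equality, $s_\kappa^2=\dim\mathfrak C_\kappa$. The negative entries of $(s_\kappa)$ are even, and $\prod_{\kappa:\,k_m=k}s_\kappa=r_{m,k}$ for all $m,k$. Every integer table with these last two properties arises in this way.*

*(c) A parent exists if and only if equality holds in (a) and every $s_\kappa$ is positive. Its shape is then $(s_\kappa)$.*

The criterion can be checked from data. Choose $\xi\to0$ with $\delta/\xi\to0$, and declare that a parent exists when the following three checks pass:

1. All commutators of the maps $\widehat{\mathsf P}_{m,k}$ have norm at most $\xi$.
2. We have $|\prod_\kappa\widehat\tau_\kappa-r^2|<1/2$.
3. For each $\kappa$, the form $Z\mapsto\operatorname{tr}\{\widehat{\mathsf P}_\kappa(Z)^2\}$ on $\mathbb M_r$ has more eigenvalues above $\xi$ than below $-\xi$.

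**Theorem 6 (Consistency of the decision).** *Under (2.1) and Assumptions 1–3, this decision is correct with probability tending to one.*

### 4.3 Examining a few threads at a time

The definition (4.1) applies to any subset of the threads. It is natural to expect that pairwise parents can be assembled into a joint one. This is true over the complex numbers. Over the reals it depends on the power of two dividing $r$.

**Theorem 7 (From subsets to all threads).**

*(a) If every two threads have a complex parent, then all the threads have one.*

*(b) Fix $q\ge2$ and $r\ge2$. The implication*
$$
\text{every $q$ threads have a parent}\ \Longrightarrow\ \text{all the threads have a parent}
$$
*holds for all models (2.1) with $r$ global factors and $M\ge q$ if and only if $2^{2^{q+1}}$ does not divide $r$.*

Thus pairs suffice unless $256$ divides $r$, and triples suffice unless $65536$ does. No fixed number of threads suffices for all $r$.

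## 5 An Exact Example

Take two matrix threads with $4\times4$ cores and one vector thread with $16$ factors. The table $(s_\kappa)$ is then $2\times2$, with all row and column products equal to $4$. Theorem 5(b) allows exactly four such tables, shown in Table 2.

**Table 2.** All cases with a complex parent for two $4\times4$ cores.

| $s_{11}=s_{22}$ | $s_{12}=s_{21}$ | Example of $L_2L_1^{-1}$ | Parent |
|---|---|---|---|
| $4$ | $1$ | Identity | $4\times4$ |
| $1$ | $4$ | Transposition | $4\times4$ |
| $2$ | $2$ | $(i_1i_2,\,i_3i_4)\mapsto(i_1i_3,\,i_2i_4)$ | $2\times2\times2\times2$ |
| $-2$ | $-2$ | Quaternion multiplication | None |

In the third row, the threads have order at most two and the parent has order four. The indeterminacy $\otimes_jD_j$ has $13$ free parameters, against $31$ for a matrix thread alone and $256$ for the vector thread alone.

For the last row, identify $\mathbb R^4$ with $\mathbb H$, and send $a\otimes b$ to the $4\times4$ matrix of $x\mapsto axb$. This is the classical linear isomorphism $\mathbb H\otimes\mathbb H\to\mathbb M_4$. For $z\in\mathbb H$, the operations $a\mapsto za$ and $b\mapsto bz$ multiply that matrix on the left, while $a\mapsto az$ and $b\mapsto zb$ multiply it on the right. Each of the four cells therefore contains a copy of $\mathbb H$, and equals it by Theorem 5(a). All four traces equal $4$, as in the third row, so only the signature shows that no parent exists.

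## 6 Conclusion

The channels of a multi-order tensor factor model need not be specified in advance. Three threads determine them, together with the order and dimensions of the parent, and a trace formula estimates them. Existence of a parent is decided by the dimensions and signatures of the cells.

Our results concern fixed factor numbers and threads that each load on the whole parent, and we have not studied finite-sample performance. We do not know how far the size condition in Theorem 4(b) can be weakened.

## Appendix: Proof of theorems and auxiliary results

We use the following standard facts. For (F1) and (F2) see Pierce (1982), for (F3) see Humphreys (1975), and for (F4) see Bochnak et al. (1998).

**(F1)** Every algebra automorphism of the real, or the complex, $d\times d$ matrices has the form $\operatorname{Ad}_N$ (Skolem–Noether).

**(F2)** A finite-dimensional real central simple algebra is isomorphic to $\mathbb M_d$, or to $\mathbb M_{d/2}\otimes\mathbb H$ with $d$ even. In both cases its complexification is the algebra of complex $d\times d$ matrices. Also $\mathbb H\otimes\mathbb H\cong\mathbb M_4$.

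**(F3)** If a polynomial map $\mathbb C^a\to\mathbb C^b$ has a surjective derivative at some point, then its image contains the complement of the zero set of some nonzero polynomial (Chevalley).

**(F4)** The image of a semialgebraic set under a semialgebraic map is semialgebraic and has no larger dimension. The dimension of the set is at most that of the image plus the largest dimension of a fiber.

Subalgebras of $\mathbb M_r$ always contain $I$. We call subalgebras $\mathfrak B_j$ *independent* if they commute with one another and multiplication maps their tensor product injectively into $\mathbb M_r$. We then write $\otimes_j\mathfrak B_j$ for the image.

### A.1 Lemmas with their proofs

**Lemma 1.** *Suppose $\mathbb M_r=\otimes_j\mathfrak B_j$.*

*(a) If $\mathfrak B_j\cong\mathbb M_{d_j}$ for all $j$, there is an invertible $H$ such that each $H^{-1}\mathfrak B_jH$ is the $j$th mode algebra of $\otimes_j\mathbb R^{d_j}$.*

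*(b) If $\operatorname{Ad}_N$ preserves every mode algebra, then $N=\otimes_jD_j$.*

*(c) Each $\mathfrak B_j$ is central simple. The signature $s(\mathfrak B_j)$ of $\operatorname{tr}(Z^2)$ on it is $d$ if $\mathfrak B_j\cong\mathbb M_d$, and $-d$ if $\mathfrak B_j\cong\mathbb M_{d/2}\otimes\mathbb H$. The function $s$ is multiplicative under tensor products.*

*Parts (a) and (b) also hold over $\mathbb C$.*

*Proof.* (a) The isomorphisms $\mathbb M_{d_j}\to\mathfrak B_j$ combine to an automorphism of $\mathbb M_r$. Apply (F1).

(b) By (F1), $\operatorname{Ad}_N$ acts on the $j$th mode algebra as some $\operatorname{Ad}_{D_j}$. Then $N^{-1}(\otimes_jD_j)$ commutes with all of $\mathbb M_r$. It is therefore a scalar, which we absorb into $D_1$.

(c) A central element of $\mathfrak B_j$ is central in $\mathbb M_r$, hence scalar. A nonzero proper ideal of $\mathfrak B_j$, tensored with the other factors, would be a nonzero proper ideal of $\mathbb M_r$. So $\mathfrak B_j$ is central simple and (F2) applies.

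The restriction of $\operatorname{tr}$ to $\mathfrak B_j$ vanishes on commutators and is positive at $I$. It is therefore a positive multiple of the real part of the usual trace of real or quaternionic matrices. The form is thus positive definite on Hermitian matrices and negative definite on skew-Hermitian ones. These spaces have dimensions $d(d+1)/2$ and $d(d-1)/2$ in the real case, and the reverse in the quaternionic case. Multiplicativity follows from $\mathbb H\otimes\mathbb H\cong\mathbb M_4$. ∎

**Lemma 2.** *For any invertible $L_1,\dots,L_M$ the following hold.*

*(a) The cells are independent. Hence $\prod_\kappa\dim\mathfrak C_\kappa\le r^2$.*

*(b) Suppose equality holds in (a). For any $\mathcal S\subseteq[M]$ and any $(k_m)_{m\in\mathcal S}$, the algebra $\bigcap_{m\in\mathcal S}\mathfrak A_{m,k_m}$ is the tensor product of the cells with these coordinates.*

*(c) If equality holds in (a) for every pair of threads, it holds for all $M$ threads.*

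*Proof.* (a) Distinct cells differ in some coordinate $k_m$, so they commute. For injectivity we use induction on $M$, the case $M=1$ being clear. Fix a cell $\mathfrak C_{\kappa'}$ of the first $M-1$ threads. The algebras $\mathfrak C_{\kappa'}\cap\mathfrak A_{M,k}$, $k\in[K_M]$, are independent because the $\mathfrak A_{M,k}$ are, and their product lies in $\mathfrak C_{\kappa'}$. The $\mathfrak C_{\kappa'}$ are independent by induction, and a tensor product of injective maps is injective.

(b) The intersection contains the stated product. Multiply dimensions over all choices of $(k_m)_{m\in\mathcal S}$. The products give $r^2$, and the intersections give at most $r^2$ by (a) applied to $\mathcal S$. So every inclusion is an equality.

(c) Let $m<n$. By (b) for this pair,
$$
\mathfrak A_{m,k_m}=\otimes_l\,(\mathfrak A_{m,k_m}\cap\mathfrak A_{n,l})\quad\text{inside}\quad\mathbb M_r=\otimes_l\,\mathfrak A_{n,l}.
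$$
For subspaces $U_l,U_l'$ of the factors of a tensor product, $(\otimes_lU_l)\cap(\otimes_lU_l')=\otimes_l(U_l\cap U_l')$. Intersecting over $m<n$ therefore gives $\mathfrak C_{\kappa'}=\otimes_l(\mathfrak C_{\kappa'}\cap\mathfrak A_{n,l})$ for each cell $\mathfrak C_{\kappa'}$ of the first $n-1$ threads. Adding thread $n$ thus leaves the product of dimensions unchanged. For one thread this product is $r^2$. ∎

**Lemma 3.** *Suppose two representations (2.1) have the same $C_{mn}$ for all $m\neq n$. Then $\widetilde A_{m,k}=A_{m,k}R_{m,k}$ with $R_{m,k}$ square and invertible. The matrices $H_m=L_m^{-1}(\otimes_kR_{m,k})\widetilde L_m$ satisfy*
$$
H_m^{-1}\mathfrak A_{m,k}H_m=\widetilde{\mathfrak A}_{m,k},\qquad H_m\widetilde\Gamma H_n^\top=\Gamma\quad(m\ne n). \tag{A.1}
$$
*If $M\ge3$, all $H_m$ are equal. If both are parent representations and all $H_m$ are proportional, then the representations are equivalent.*

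*Proof.* The column space of $C_{mn}$ is that of $A_m$. The mode-$k$ fibers of its elements span the column space of $A_{m,k}$. This gives $R_{m,k}$, and $\widetilde A_m\widetilde L_m=A_mL_mH_m$.

The first identity in (A.1) holds because conjugation by $\otimes_kR_{m,k}$ preserves $\mathfrak M_{m,k}$. The second follows by cancelling $A_mL_m$ and $A_nL_n$ in $C_{mn}$. For distinct $m,m',n$ it gives $H_m=\Gamma(\widetilde\Gamma H_n^\top)^{-1}=H_{m'}$.

If all $H_m$ are proportional to $H$, then $H^{-1}\mathfrak C_\kappa H=\widetilde{\mathfrak C}_\kappa$. For parent representations, (2.3) then shows that the shapes agree, so $\widetilde\Pi_m=\Pi_m$. Conjugation by $H$ now preserves each mode algebra of the parent, and $H=\otimes_jD_j$ by Lemma 1(b). Finally,
$$
\otimes_kR_{m,k}\propto\Pi_mH\Pi_m^{-1}=\otimes_k\big(\otimes_{j\in v_{m,k}}D_j\big),
$$
and Kronecker factors are unique up to scalars. The relation between $\Gamma$ and $\widetilde\Gamma$ follows from (A.1). ∎

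**Lemma 4.** *Let (2.1) and Assumptions 1–3 hold. Put $\Lambda_m=p_m^{-1}\widehat A_m^\top A_mL_m$ and $e_t=y_t^{(1)}-\Lambda_1g_t$. With probability tending to one, $\|\Lambda_m\|$ and $\|\Lambda_m^{-1}\|$ are bounded by a constant. Moreover,*
$$
\begin{gathered}
p_m^{-1/2}\|\widehat A_m\Lambda_m-A_mL_m\|=O_P(T^{-1/2}),\qquad \|e_t\|=O_P(T^{-1/2}+\epsilon),\\
\widehat W_m=\Lambda_m\Lambda_1^{-1}+O_P(\delta),\qquad \widehat{\mathsf P}_{m,k}=\operatorname{Ad}_{\Lambda_1}\mathsf P_{m,k}\operatorname{Ad}_{\Lambda_1}^{-1}+O_P(\delta).
\end{gathered}
$$

*Proof.* Assumption 3(b) gives $\|\widehat C_{mn}-C_{mn}\|_F^2=O_P(p_mp_n/T)$. The population rearrangement is
$$
C_{mn}^{(k)}=A_{m,k}\,(L_m\Gamma L_n^\top)^{(k)}\,\big\{(\otimes_{h\ne k}A_{m,h})\otimes A_n\big\}^\top .
$$
The middle factor is fixed, and has full row rank because $L_m\Gamma L_n^\top$ is invertible. Placed side by side over $n\neq m$, these matrices have the column space of $A_{m,k}$ and nonzero singular values of order $(p_m\sum_{n\ne m}p_n)^{1/2}$.

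By the perturbation theorem of Wedin (1972), the orthogonal projections onto the column spaces of $\widehat A_{m,k}$ and $A_{m,k}$ differ by $O_P(T^{-1/2})$. So do their Kronecker products over $k$, which we call $\widehat Q_m$ and $Q_m$. Now $\widehat A_m\Lambda_m=\widehat Q_mA_mL_m$, and $p_m^{-1/2}\widehat A_m$ has orthonormal columns. This proves the bounds on $\Lambda_m$ and the first rate.

Next,
$$
\|e_t\|=p_1^{-1/2}\|\widehat Q_1u_t^{(1)}\|\lesssim\|p_1^{-1}A_1^\top u_t^{(1)}\|+\|\widehat Q_1-Q_1\|\,p_1^{-1/2}\|u_t^{(1)}\|.
$$
Hence both $\|e_t\|$ and its root mean square over $t$ are $O_P(T^{-1/2}+\epsilon)$.

For $m\ne n$,
$$
S_{mn}=(p_mp_n)^{-1}\widehat A_m^\top\widehat C_{mn}\widehat A_n=\Lambda_m\Gamma\Lambda_n^\top+O_P(T^{-1/2}).
$$
For $M=2$, the bound on $e_t$, Assumption 3(b) and the Cauchy–Schwarz inequality give $S_{11}=\Lambda_1\Gamma\Lambda_1^\top+O_P(\delta)$. The rate for $\widehat W_m$ follows.

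Finally, $\Lambda_mL_m^{-1}=\otimes_k(p_{m,k}^{-1}\widehat A_{m,k}^\top A_{m,k})$ is exactly a Kronecker product, so conjugation by it commutes with $\mathsf E_{m,k}$. Substituting $\Lambda_m\Lambda_1^{-1}$ for $L_m$ in (2.2) therefore gives $\operatorname{Ad}_{\Lambda_1}\mathsf P_{m,k}\operatorname{Ad}_{\Lambda_1}^{-1}$. The last rate follows because $\mathsf P_{m,k}$ is a smooth function of $L_m$. ∎

**Lemma 5.** *Let $S$ exchange the last two factors of $\mathbb R^4\otimes\mathbb R^2\otimes\mathbb R^2$. There is an invertible $R\in\mathbb M_8$ such that $S(R\otimes I_2)$ is diagonalizable over $\mathbb R$ with positive eigenvalues.*

*Proof.* We first work on $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^2$, where $S$ again exchanges the last two factors. For a complex $4\times4$ matrix $R$, put
$$
N=S(R\otimes I_2),\qquad \phi(R)=(\operatorname{tr}N,\dots,\operatorname{tr}N^8).
$$
The derivative of $\operatorname{tr}N^i$ in the direction $RX$ is $i\operatorname{tr}\{\operatorname{tr}_3(N^i)X\}$, where $\operatorname{tr}_3$ is the partial trace over the third factor. So $\phi$ has a surjective derivative wherever $\operatorname{tr}_3N,\dots,\operatorname{tr}_3N^8$ are linearly independent.

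Index the basis vectors by bits, added modulo 2. Take $Re_{00}=\omega e_{00}$, and $Re_{xy}=e_{y,x+y}$ otherwise. Then $N=\omega E+U_\omega$, where $E$ projects onto $e_{000}$. The matrix $U_\omega$ annihilates $e_{000}$ and moves the other basis vectors around the cycle
$$
001\to010\to101\to011\to111\to110\to100\to001,
$$
with weight $\omega$ on the first arrow and weight one on the others.

The eigenvalues of $N$ are $\omega$ and the seven seventh roots of $\omega$. For $\omega\neq1$ near $1$ they are distinct and nonzero, so $N,\dots,N^8$ are linearly independent. These powers lie in the span of $E,U_\omega,\dots,U_\omega^7$. It therefore suffices to show that the partial traces of these eight matrices are linearly independent, and by continuity we may take $\omega=1$.

Reading off the cycle, with rows and columns ordered $00,01,10,11$,
$$
\operatorname{tr}_3\Big(c_0E+\sum_{i=1}^7c_iU_1^i\Big)=
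\begin{pmatrix}
c_0+c_7&c_4&c_5&c_3\\
c_3&2c_7&c_1+c_2&c_3+c_6\\
c_2&c_5+c_6&2c_7&c_1+c_5\\
c_4&c_1+c_4&c_2+c_6&2c_7
\end{pmatrix}.
$$
This vanishes only if all $c_i=0$. Hence (F3) applies to $\phi$.

The first eight power sums of eight distinct positive numbers fill a nonempty open subset of $\mathbb R^8$. No nonzero polynomial vanishes on such a set, so it meets the image of $\phi$. By Newton's identities, some complex $R$ gives an $N$ with eight distinct positive eigenvalues. This $R$ is invertible.

Now regard the first factor $\mathbb C^2$ as $\mathbb R^4$, so that the whole space becomes $\mathbb R^4\otimes\mathbb R^2\otimes\mathbb R^2$. Then $R$ becomes a real $8\times8$ matrix, $S$ remains the exchange, and each complex eigenline of $N$ becomes a real eigenplane. ∎

### A.2 Proof of theorems

**Proof of Theorem 1.** Part (a) is contained in Lemma 3. In (b), equality of the covariances of the global component gives $H_1\widetilde\Gamma H_1^\top=\Gamma$. By (A.1), also $H_2\widetilde\Gamma H_1^\top=\Gamma$. So $H_1=H_2$, and Lemma 3 applies. ∎

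**Proof of Theorem 2.** Fix $\kappa$ and abbreviate $\mathsf P_m=\mathsf P_{m,k_m}$. By Lemma 4,
$$
\operatorname{Ad}_{\Lambda_1}^{-1}\widehat{\mathsf P}_{m,k_m}\operatorname{Ad}_{\Lambda_1}=\mathsf P_m+\Delta_m,\qquad\Delta_m=O_P(\delta).
$$
The $\mathsf P_m$ commute. With $\mathsf Q_m=\prod_{n\ne m}\mathsf P_n$, identity (2.3) and cyclicity of the trace give
$$
\widehat\tau_\kappa=d_\kappa^2+\sum_m\operatorname{Tr}(\Delta_m\mathsf Q_m)+O_P(\delta^2).
$$
Drop the index $m$ and put $\bar{\mathsf P}=\mathrm{id}-\mathsf P$. Both $\mathsf P$ and $\mathsf P+\Delta$ are exactly idempotent, so $\Delta=\mathsf P\Delta+\Delta\mathsf P+\Delta^2$. It follows that
$$
\mathsf P\Delta\mathsf P=-\mathsf P\Delta^2\mathsf P,\qquad\bar{\mathsf P}\Delta\bar{\mathsf P}=\bar{\mathsf P}\Delta^2\bar{\mathsf P}.
$$
Since $\mathsf Q$ commutes with $\mathsf P$,
$$
\operatorname{Tr}(\Delta\mathsf Q)=\operatorname{Tr}(\mathsf P\Delta\mathsf P\mathsf Q)+\operatorname{Tr}(\bar{\mathsf P}\Delta\bar{\mathsf P}\mathsf Q)=O_P(\delta^2).\qquad∎
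$$

**Proof of Theorem 3.** By Theorem 2 we may assume that the estimated shape is correct.

*Exact inputs.* Run the procedure of Section 2.3 on $\mathsf P_j^\Lambda=\operatorname{Ad}_\Lambda\mathsf P_{\kappa(j)}\operatorname{Ad}_\Lambda^{-1}$ for a fixed invertible $\Lambda$. The linear map $\sum_j\mathsf P_j^\Lambda$ sends $\mathbb M_r$ onto the space of matrices
$$
\Lambda\Big(\sum_jI\otimes Y_j\otimes I\Big)\Lambda^{-1},\qquad Y_j\in\mathbb M_{d_j}.
$$
Suitable diagonal $Y_j$ give a matrix in this space with distinct real eigenvalues. Each draw therefore has simple spectrum almost surely, and real spectrum with positive probability. So Step 1 stops almost surely.

When the spectrum is simple, each $Y_j$ has simple spectrum, and every eigenvector is $\Lambda$ times a Kronecker product of complex eigenvectors of the $Y_j$. A real tensor of complex rank one has real rank one, since its unfoldings do. Thus Step 1 returns $\Lambda(\otimes_jw_j)$ with real $w_j\ne0$.

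In Step 2, $\mathsf P_j^\Lambda(Z_{j,i})=\Lambda(I\otimes Y_{j,i}\otimes I)\Lambda^{-1}$, where the $Y_{j,i}$ are independent nondegenerate Gaussian elements of $\mathbb M_{d_j}$. The output is $\Lambda D$, where $D=\otimes_jD_j$ and $D_j=(Y_{j,1}w_j,\dots,Y_{j,d_j}w_j)$. Each $D_j$ is invertible almost surely.

*Perturbed inputs.* Take deterministic $\Lambda^{(n)}\to\Lambda$, and inputs within $\eta_n$ of the $\mathsf P_j^{\Lambda^{(n)}}$, where $0<\eta_n\to0$. For almost every sequence of draws, the finitely many matrices examined at the limiting input have simple spectrum. Under small real perturbations, their real eigenvalues stay real and their other eigenvalues stay nonreal. Near the limiting input, Step 1 therefore stops at the same draw, and the output is, up to sign, a smooth function of the input.

Let $\widehat H^{(n)}$ be the perturbed output and $\Lambda^{(n)}D^{(n)}$ the exact one, with signs matched. Then, almost surely,
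$$
\limsup_n\big\{\eta_n^{-1}\|\widehat H^{(n)}-\Lambda^{(n)}D^{(n)}\|+\|D^{(n)}\|+\|(D^{(n)})^{-1}\|\big\}<\infty .
$$
In particular, the expression in braces is bounded in probability. This holds uniformly over such inputs with $\Lambda^{(n)}$ in a compact set of invertible matrices, since a violating sequence would have a convergent subsequence.

The draws are independent of the data. Conditioning on the data and using Lemma 4 therefore gives $\widehat H=\Lambda_1D+O_P(\delta)$, with $\|D\|+\|D^{-1}\|=O_P(1)$. Hence $\widehat W_m\widehat H=\Lambda_mD+O_P(\delta)$, and the first rate follows from the bound on $\widehat A_m\Lambda_m-F_m$. Also,
$$
\widehat H^{-1}y_t^{(1)}=\widehat H^{-1}(\Lambda_1g_t+e_t)=D^{-1}g_t+O_P(T^{-1/2}+\epsilon).\qquad∎
$$

**Proof of Theorem 4.** (a) By Lemma 5, $S(R\otimes I_2)=U\Theta U^{-1}$ with $U$ real and $\Theta$ positive diagonal.

In the first representation, take an $8\times2$ parent with covariance $U\Theta U^\top$. Let both channels be $(\{1\},\{2\})$ and all loadings be identities. Then $C_{21}=U\Theta U^\top$.

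In the second, take a $4\times2\times2$ parent with covariance $(R\otimes I_2)UU^\top(R\otimes I_2)^\top$. Let $V_1=(\{1,2\},\{3\})$ and $V_2=(\{1,3\},\{2\})$, so that $\Pi_1=I$ and $\Pi_2=S$. Let $A_{1,1}=R^{-1}$ and the other loadings be identities. Then
$$
C_{21}=S(R\otimes I_2)UU^\top=U\Theta U^\top .
$$
In both, let $g_t,u_t^{(1)},u_t^{(2)}$ be independent Gaussian vectors, independent over $t$. For a sufficiently large $\lambda$, choose the covariances of the $u_t^{(m)}$ so that each thread has covariance $\lambda I$. The two laws then coincide.

(b) Take a second parent representation with the same $C_{12}$, and put $N=H_2H_1^{-1}$. By Lemma 3 it suffices to show that $N$ is scalar. By (A.1), $N\Gamma=H_2\widetilde\Gamma H_2^\top$ is symmetric, so $N$ is diagonalizable over $\mathbb R$. Also,
$$
N=\Pi_2^{-1}(\otimes_kR_{2,k})\,\widetilde\Pi_2\widetilde\Pi_1^{-1}(\otimes_kR_{1,k})^{-1}\Pi_1 .
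$$
There are finitely many shapes, and a common rescaling of $R_{1,1}$ and $R_{2,1}$ leaves $N$ unchanged. The matrices of this form therefore make up a semialgebraic set of dimension less than $\sum_{m,k}r_{m,k}^2$.

We claim that every nonscalar matrix of this form satisfies
$$
\operatorname{rank}(N-\lambda I)\ge r/(2r_*)\quad\text{for all real }\lambda. \tag{A.2}
$$
The cells of the first representation generate $\mathbb M_r$. So $N$ fails to commute with some $Z\in\mathfrak A_{1,k}\cap\mathfrak A_{2,l}$. Put $X=H_1^{-1}ZH_1\in\widetilde{\mathfrak A}_{1,k}$ and $Y=H_2^{-1}ZH_2\in\widetilde{\mathfrak A}_{2,l}$. The matrix
$$
X-Y=H_2^{-1}(NZ-ZN)H_1
$$
is nonzero and has rank at most $2\operatorname{rank}(N-\lambda I)$.

Group the modes of the second parent into $\widetilde v_{1,k}\setminus\widetilde v_{2,l}$, then $\widetilde v_{1,k}\cap\widetilde v_{2,l}$, then the rest. Call the three total dimensions $\alpha,\beta,\gamma$, so that $\gamma=r/r_{1,k}$. Then $X=X_0\otimes I_\gamma$ and $Y=I_\alpha\otimes Y_0$. There are two cases.

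- If $X_0=I_\alpha\otimes X_1$ for some $X_1$, then $X-Y$ is a nonzero element of $\widetilde{\mathfrak A}_{2,l}$. Its rank is at least $r/r_{2,l}$.
- Otherwise there are orthogonal $a,b\in\mathbb R^\alpha$ with $X_{ab}:=(a^\top\otimes I_\beta)X_0(b\otimes I_\beta)\ne0$. Indeed, take coordinate vectors if some off-diagonal block is nonzero. If none is, take the sum and difference of the coordinate vectors of two unequal diagonal blocks. Then $(a^\top\otimes I)(X-Y)(b\otimes I)=X_{ab}\otimes I_\gamma$ has rank at least $r/r_{1,k}$.

This proves (A.2).

Now let $N=U\Theta U^{-1}$ be such a matrix, with $\Theta$ real diagonal and eigenvalue multiplicities $\mu_i$. For symmetric $\Gamma$, the matrix $N\Gamma$ is symmetric exactly when $U^{-1}\Gamma U^{-\top}$ commutes with $\Theta$. Among symmetric matrices, this defines a subspace of codimension
$$
\tfrac12\Big(r^2-\sum_i\mu_i^2\Big)\ge\tfrac12\,r\big(r-\max_i\mu_i\big)\ge\frac{r^2}{4r_*}\ge\sum_{m,k}r_{m,k}^2 .
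$$
By (F4), the set of such pairs $(N,\Gamma)$ has dimension less than $r(r+1)/2$. Its projection onto $\Gamma$ is therefore a null set.

(c) As in (A.1), the lagged covariances give $\Gamma_h=H_1\widetilde\Gamma_hH_2^\top=H_2\widetilde\Gamma_hH_1^\top$ for $h=0,\pm1$. Therefore
$$
\Gamma_h\Gamma^{-1}=H_1\widetilde\Gamma_h\widetilde\Gamma^{-1}H_1^{-1}=H_2\widetilde\Gamma_h\widetilde\Gamma^{-1}H_2^{-1}.
$$
So $H_2H_1^{-1}$ commutes with $\Gamma_{\pm1}\Gamma^{-1}$ and is scalar. Apply Lemma 3. ∎

**Proof of Theorem 5.** The inequality is Lemma 2(a). Suppose (4.1) holds over $\mathbb C$. Conjugation by $H^{-1}$ takes the complexified cells to the mode algebras of the parent or to the scalars. Complexification commutes with intersection, so $\dim\mathfrak C_\kappa=d_\kappa^2$ and equality holds. If (4.1) holds over $\mathbb R$, then also $\mathfrak C_\kappa\cong\mathbb M_{d_\kappa}$, so $s_\kappa=d_\kappa>0$.

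Conversely, suppose equality holds. Then $\mathbb M_r=\otimes_\kappa\mathfrak C_\kappa$, and Lemma 2(b) gives
$$
\mathfrak A_{m,k}=\otimes_{\kappa:\,k_m=k}\,\mathfrak C_\kappa. \tag{A.3}
$$
Since $\mathfrak A_{m,k}\cong\mathbb M_{r_{m,k}}$, Lemma 1(c) yields the properties of $(s_\kappa)$ stated in (b).

If all $s_\kappa>0$, Lemma 1(a) provides $H$ such that the nontrivial $H^{-1}\mathfrak C_\kappa H$ are the mode algebras for the shape $(s_\kappa)$. By (A.3), $H^{-1}\mathfrak A_{m,k}H=\Pi_m^{-1}\mathfrak M_{m,k}\Pi_m$. So conjugation by $L_mH\Pi_m^{-1}$ preserves every $\mathfrak M_{m,k}$, and Lemma 1(b) gives (4.1). For arbitrary signs, (F2) allows the same argument over $\mathbb C$, with shape $(|s_\kappa|)$. This proves (a) and (c).

It remains to realize a given table. Let $\mathfrak B_\kappa$ be $\mathbb M_{s_\kappa}$ if $s_\kappa>0$, and $\mathbb M_{|s_\kappa|/2}\otimes\mathbb H$ otherwise. By (F2) and the condition on products, $\otimes_\kappa\mathfrak B_\kappa$ can be identified with $\mathbb M_r$, and $\otimes_{\kappa:\,k_m=k}\mathfrak B_\kappa\cong\mathbb M_{r_{m,k}}$. For each $m$, Lemma 1(a) provides an $L_m$ for which these last algebras are the $\mathfrak A_{m,k}$. The cells are then the $\mathfrak B_\kappa$. ∎

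**Proof of Theorem 6.** All statements about the checks hold with probability tending to one, by Lemma 4.

Suppose the $\mathsf P_{m,k}$ do not all commute. Then there is no parent, since under (4.1) they would be simultaneously similar to the commuting maps of a parent representation. Some estimated commutator stays bounded away from zero, so the first check fails.

If they commute, the estimated commutators are $O_P(\delta)$ and the first check passes. Each $\mathsf P_\kappa$ then projects onto $\mathfrak C_\kappa$, so $\widehat\tau_\kappa\to\dim\mathfrak C_\kappa$ in probability. The second check therefore passes exactly when equality holds in Theorem 5(a).

The form in the third check is within $O_P(\delta)$ of $Z\mapsto\operatorname{tr}\{\mathsf P_\kappa(\Lambda_1^{-1}Z\Lambda_1)^2\}$. The latter is obtained from a fixed form of signature $s_\kappa$ by a change of variables that is bounded and has a bounded inverse. Its nonzero eigenvalues are thus bounded away from zero. So the third check passes exactly when all $s_\kappa>0$. Apply Theorem 5(c). ∎

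**Proof of Theorem 7.** Part (a) follows from Lemma 2(c) and Theorem 5(a).

For (b), suppose every $q$ threads have a parent but the whole collection does not. By (a) it has a complex parent. By Theorem 5(c), the set $\mathcal N=\{\kappa:s_\kappa<0\}$ is nonempty.

By Lemmas 1(c) and 2(b), the table of any $q$ threads is obtained by multiplying $s_\kappa$ over the remaining coordinates. Its entries are positive. Hence, whenever $q$ coordinates are fixed, an even number of points of $\mathcal N$ have those coordinates. By summation, the same holds when fewer are fixed.

A nonempty set with this property has at least $2^{q+1}$ points. We use the induction familiar from Reed–Muller codes (MacWilliams and Sloane, 1977). For $q=0$ the set has even size. For $q\ge1$, choose two of its points and a coordinate in which they differ. Fixing that coordinate at either value gives two disjoint nonempty sets, each having the property with $q-1$ in place of $q$. Each has at least $2^q$ points.

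Every negative entry is even, and $\prod_\kappa s_\kappa=r$. Therefore $2^{2^{q+1}}$ divides $r$.

Conversely, let $r=2^{2^{q+1}}r'$. Take $q+1$ matrix threads. Put $s_\kappa=-2$ throughout $\{1,2\}^{q+1}$, except for one entry equal to $-2r'$. Each slice has $2^q$ entries and hence a positive product, which we take as $r_{m,k}$. Theorem 5(b) realizes this table, and by Theorem 5(c) there is no parent.

By Lemma 2(b), removing any one thread merges the cells in pairs. Equality in Theorem 5(a) persists, and all signatures become positive. So every $q$ threads have a parent. ∎

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

Andreou, E., Gagliardini, P., Ghysels, E. and Rubin, M. (2019). Inference in group factor models with an application to mixed-frequency data. *Econometrica* 87, 1267–1305.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

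Cai, C., Chen, R. and Xiao, H. (2022). KoPA: Automated Kronecker product approximation. *J. Mach. Learn. Res.* 23. arXiv:1912.02392.

Cen, Z. (2025). Identification and estimation of multi-order tensor factor models. arXiv:2508.13418.

Cen, Z. and Lam, C. (2025). On testing Kronecker product structure in tensor factor models. arXiv:2501.11208.

Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *J. Amer. Statist. Assoc.* 117, 94–116.

Choi, I., Kim, D., Kim, Y. J. and Kwark, N.-S. (2018). A multilevel factor model: Identification, asymptotic theory and applications. *J. Appl. Econometrics* 33, 355–377.

Ding, D., Hayden, P. and Walter, M. (2016). Conditional mutual information of bipartite unitaries and scrambling. *J. High Energy Phys.* 2016(12), 145. arXiv:1608.04750.

Gross, D., Nesme, V., Vogts, H. and Werner, R. F. (2012). Index theory of one dimensional quantum walks and cellular automata. *Comm. Math. Phys.* 310, 419–454.

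Humphreys, J. E. (1975). *Linear Algebraic Groups*. Springer.

Liu, K., Lam, C. and Cen, Z. (2026). Multilevel main effects matrix factor model. arXiv:2610.18335.

MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Murota, K., Kanno, Y., Kojima, M. and Kojima, S. (2010). A numerical algorithm for block-diagonal decomposition of matrix ∗-algebras with application to semidefinite programming. *Japan J. Indust. Appl. Math.* 27, 125–160.

Pierce, R. S. (1982). *Associative Algebras*. Springer.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208, 231–248.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

Weiner, M. (2010). On quasi-orthogonal systems of matrix algebras. arXiv:1002.0017.

Zanardi, P. (2001). Virtual quantum subsystems. *Phys. Rev. Lett.* 87, 077901.

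Zhang, Y., Hui, Y., Song, J. and Zheng, S. (2025). Multilevel matrix factor model. *J. Econometrics*.
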